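\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{essinf}

\begin{document}

\title{\bf A Short Proof of the Stochastic Verification Theorem for Controlled Reflected FBSDEs with Semiconcave Value Functions}
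\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Hu and Wei proved a verification theorem for control problems whose cost solves a reflected backward stochastic differential equation. It assumes Lipschitz data, a compact control set, and a viscosity solution of the Hamilton--Jacobi--Bellman obstacle problem that is Lipschitz in time and semiconcave in space away from the terminal time. We give a short proof under the same assumptions. The expansion defining the superdifferential is evaluated on the increments of the state, and its remainder is controlled by dominated convergence in time and sample point jointly. Smooth test functions, regular conditional probabilities and Dini derivatives are not needed. The proof also shows that the integral condition in the theorem may be relaxed by the expected amount of reflection, and an example shows that the relaxed condition is strictly weaker.
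\end{abstract}

\section{Introduction}

Dynamic programming attaches a Hamilton--Jacobi--Bellman (HJB, for short) equation to an optimal control problem. A verification theorem goes in the opposite direction: it uses a solution of that equation to certify that a given control is optimal. For a smooth solution this follows from It\^o's formula; see Fleming, Rishel \cite{FR} and Yong, Zhou \cite{YZ}.

In general there is only a viscosity solution \cite{CIL}. Zhou, Yong, Li \cite{ZYL} formulated a verification theorem for this case, with elements of the second-order superdifferential in place of derivatives. Gozzi, \'Swi\k{e}ch, Zhou \cite{GSZ1,GSZ2} corrected the proof, and their final version assumes Lipschitz continuity in time and semiconcavity in space. Infinite dimensional systems were considered by Stannat, Wessels \cite{SW} and Chen, L\"u \cite{CL}.

We are concerned with costs given by the reflected backward stochastic differential equations (BSDEs, for short) of El Karoui et al.\ \cite{EKPPQ}. Wu, Yu \cite{WY} and Buckdahn, Li \cite{BL} identified the value function with the viscosity solution of an HJB equation with obstacle. The corresponding verification theorem is the main theorem of Liu, Hu, Wei \cite[Theorem 4.1]{LHW}. Systems with jumps were later studied by Liu, Wei \cite{LW}.

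The difficulty is to bound $\E W(T,X_T)-W(t,x)$ from above, where $W$ is the nonsmooth solution and $X$ is the state. The proof in \cite{LHW} follows the scheme of \cite{GSZ1,GSZ2}, which is also written out in \cite{CL}. One fixes a Lebesgue point in time and a sample point, and passes to a regular conditional probability. One then constructs a smooth test function, depending on the sample point, and passes to the limit in each term of its It\^o expansion. (For this limit \cite{LHW} refers to \cite{GSZ1}.) A separate estimate of the difference quotients allows the conditioning to be removed by Fatou's lemma. Finally, a lemma on Dini derivatives is used to integrate in time.

Our proof fixes neither the time nor the sample point. We split the increment of $W(\cdot,X)$ over $[s,s+\eps]$ into the quadratic polynomial supplied by the superdifferential and a remainder. The positive part of the remainder, divided by $\eps+|X_{s+\eps}-X_s|^2$, tends to zero by definition. The regularity assumptions on $W$ give this quotient a square integrable majorant, so it tends to zero in $L^2(ds\otimes d\PP)$. The denominator is $O(\eps)$ in the same space. Hence the remainder can be discarded, and It\^o's formula is needed only for a quadratic polynomial.

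Several ingredients are borrowed. The pointwise bound \eqref{global} is the one used in \cite{GSZ2,LHW}. The averaging identity \eqref{average} is the usual starting point for the lemma on Dini derivatives \cite[Chapter 5]{YZ}. Estimating a Taylor remainder against fourth moments is familiar from proofs of It\^o's formula, and the last step, taking expectations in the reflected BSDE, is that of \cite{LHW}. Our contribution is the observation that \eqref{global} dominates the normalized remainder itself, which makes the rest of the scheme unnecessary. Like \cite{LHW}, we take the well-posedness of the equations and the identification of $W$ with the value function from the earlier literature. The identification is used only to know that no control costs less than $W$. That the given control costs no more than $W$ is proved here in full.

Section 2 sets up the control problem. Section 3 proves the verification theorem and records its consequences. Section 4 gives an example in which the reflection is active.

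\section{Preliminaries}

The setting is that of \cite{LHW}. Fix $T>0$ and a $d$-dimensional Brownian motion $B$ on a complete probability space $(\Omega,\cF,\PP)$, with augmented natural filtration $\FF=\{\cF_s\}_{s\ges0}$. We write $\Sym^n$ for the symmetric $n\times n$ matrices and use the following spaces:
\begin{itemize}
\item $L^2_\FF(t,T;E)$: the progressively measurable processes $\phi$, with values in a Euclidean space $E$, such that $\E\int_t^T|\phi_s|^2ds<\infty$;
\item $C_p([0,T]\times\R^n)$: the continuous real functions of polynomial growth in $x$, uniformly in time;
\item $\cU_{t,T}$: the progressively measurable processes on $[t,T]$ with values in a fixed nonempty compact set $U\subset\R^m$. These are the admissible controls.
\end{itemize}

Given $(t,x)\in[0,T]\times\R^n$ and $u\in\cU_{t,T}$, the state $X=X^{t,x;u}$ solves
\begin{equation}\label{SDE}
X_s=x+\int_t^s b(r,X_r,u_r)\,dr+\int_t^s\sigma(r,X_r,u_r)\,dB_r,\qquad s\in[t,T].
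\end{equation}

\noindent{\bf (H1).} The maps $b:[0,T]\times\R^n\times U\to\R^n$ and $\sigma:[0,T]\times\R^n\times U\to\R^{n\times d}$ are continuous, and Lipschitz in $x$ uniformly in the other variables.

\medskip
Put $a=\frac12\sigma\sigma^\top$. We abbreviate $b(s,X_s,u_s)$ to $b_s$, and likewise for $\sigma_s$ and $a_s$. Under (H1), equation \eqref{SDE} has a unique solution. With $\Lambda:=1+\sup_{s\in[t,T]}|X_s|$, the standard estimates \cite[Chapter 1]{YZ} read
\begin{equation}\label{moments}
\E\Lambda^k<\infty\quad(k\ges1),\qquad |b_s|+|\sigma_s|\les C\Lambda,\qquad \E|X_r-X_s|^4\les C|r-s|^2,
\end{equation}
where $C$ may depend on $x$ but not on $r,s\in[t,T]$.

The cost is defined by a BSDE reflected at an upper obstacle:
\begin{equation}\label{RBSDE}
\left\{\begin{aligned}
&Y_s=\Phi(X_T)+\int_s^T f(r,X_r,Y_r,Z_r,u_r)\,dr-(K_T-K_s)-\int_s^T\langle Z_r,dB_r\rangle,\\
&Y_s\les h(s,X_s),\quad s\in[t,T],\qquad \int_t^T\big(h(s,X_s)-Y_s\big)\,dK_s=0.
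\end{aligned}\right.
\end{equation}

\noindent{\bf (H2).} The maps $f:[0,T]\times\R^n\times\R\times\R^d\times U\to\R$, $\Phi:\R^n\to\R$ and $h:[0,T]\times\R^n\to\R$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in the other variables. Moreover, $\Phi\les h(T,\cdot)$.

\medskip
By \cite[Theorem 5.2]{EKPPQ}, under (H1) and (H2) there is a unique adapted solution $(Y,Z,K)$ such that $Y$ is continuous with $\E\sup_s|Y_s|^2<\infty$, $Z\in L^2_\FF(t,T;\R^d)$, and $K$ is continuous and nondecreasing with $K_t=0$ and $\E K_T^2<\infty$. The cost is the $\cF_t$-measurable random variable $J(t,x;u):=Y_t$.

\medskip
\noindent{\bf Problem (RC)$_{t,x}$.} Find an optimal control, that is, $\bar u\in\cU_{t,T}$ with
\[
J(t,x;\bar u)=V(t,x):=\essinf_{u\in\cU_{t,T}}J(t,x;u),\qquad\PP\text{-a.s.}
\]

The associated HJB equation with obstacle is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\max\Big\{W-h,\ -\partial_tW-\inf_{u\in U}\HH(t,x,W,W_x,W_{xx},u)\Big\}=0\quad\text{on }[0,T)\times\R^n,\\
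&W(T,\cdot)=\Phi,
\end{aligned}\right.
\end{equation}
where
\[
\HH(s,x,y,p,P,u):=\tr\big(a(s,x,u)P\big)+\langle p,b(s,x,u)\rangle+f\big(s,x,y,\sigma(s,x,u)^\top p,u\big).
\]
Viscosity solutions are understood in the usual sense \cite{CIL}.

\begin{lemma}[Buckdahn, Li; Wu, Yu]\label{ident}
Under {\rm(H1)} and {\rm(H2)}, the function $V$ is deterministic, and it is the only viscosity solution of \eqref{HJB} in $C_p([0,T]\times\R^n)$.
\end{lemma}

This is the one-player case of \cite[Proposition 3.1, Theorems 4.1 and 5.1]{BL}, after the change $(Y,Z)\mapsto(-Y,-Z)$, which turns a lower obstacle into an upper one. For data that are also Lipschitz in $u$, it is due to \cite{WY}.

\section{Stochastic Verification Theorem: Viscosity Solutions}

We begin with the substitute for derivatives and the two regularity conditions of \cite{LHW}.

\begin{definition}
Let $w$ be continuous on $[0,T]\times\R^n$ and let $(s,z)\in[0,T)\times\R^n$. The \emph{right parabolic superdifferential} $D^{1,2,+}_{t+,x}w(s,z)$ consists of the triples $(q,p,P)\in\R\times\R^n\times\Sym^n$ such that, as $\eps\downarrow0$ and $v\to0$,
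\begin{equation}\label{jet}
w(s+\eps,z+v)-w(s,z)\les q\eps+\langle p,v\rangle+\tfrac12\langle Pv,v\rangle+o(\eps+|v|^2).
\end{equation}
Since $w$ is continuous, \eqref{jet} then also holds with $\eps=0$.
\end{definition}

\noindent{\bf (D1).} For each $\delta\in(0,T)$ there is $C_{1,\delta}>0$ such that
\[
|w(s,z)-w(s',z)|\les C_{1,\delta}(1+|z|)|s-s'|,\qquad s,s'\in[0,T-\delta],\ z\in\R^n.
\]

\noindent{\bf (D2).} For each $\delta\in(0,T)$ there is $C_{2,\delta}>0$ such that $w(s,\cdot)-C_{2,\delta}|\cdot|^2$ is concave for every $s\in[0,T-\delta]$.

\medskip
Conditions on the data under which $V$ has these properties are given in \cite{BHL}. The next lemma is the core of the proof. It involves neither the HJB equation nor the BSDE.

\begin{lemma}\label{key}
Assume {\rm(H1)}, and let $w\in C_p([0,T]\times\R^n)$ satisfy {\rm(D1)} and {\rm(D2)}. Let $t<T$, $u\in\cU_{t,T}$ and $X=X^{t,x;u}$. Suppose that $(q,p,P)\in L^2_\FF(t,T;\R\times\R^n\times\Sym^n)$ and that $(q_s,p_s,P_s)\in D^{1,2,+}_{t+,x}w(s,X_s)$ for a.e.\ $s$, $\PP$-a.s. Then
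\begin{equation}\label{dynkin}
\E w(T,X_T)-w(t,x)\les\E\int_t^T\ell_s\,ds,\qquad \ell_s:=q_s+\langle p_s,b_s\rangle+\tr(a_sP_s).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau\in(t,T)$, put $\delta=(T-\tau)/2$, and let $\eps\to0$ along a sequence in $(0,\delta]$. Unless stated otherwise, ``a.e.'' and the norm $\|\cdot\|_2$ refer to $ds\otimes d\PP$ on $[t,\tau]\times\Omega$. Set $\Delta^\eps_s=X_{s+\eps}-X_s$ and define $R^\eps$ by
\begin{equation}\label{split}
w(s+\eps,X_{s+\eps})-w(s,X_s)=Q^\eps_s+R^\eps_s,\qquad
Q^\eps_s:=q_s\eps+\langle p_s,\Delta^\eps_s\rangle+\tfrac12\langle P_s\Delta^\eps_s,\Delta^\eps_s\rangle.
\end{equation}
By \eqref{moments}, $G_s:=(|q_s|+|p_s|+|P_s|)\Lambda^2$ is integrable on $[t,T]\times\Omega$. Hence $\ell$ and all the terms of \eqref{split} are integrable.

\medskip
\emph{Step 1: the remainder.} By \eqref{jet} and the continuity of $X$,
\[
\rho^\eps_s:=\frac{(R^\eps_s)^+}{\eps+|\Delta^\eps_s|^2}\longrightarrow0\qquad\text{a.e.}
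\]
To dominate $\rho^\eps$, consider $\gamma(v):=w(s,X_s+v)-w(s,X_s)-\langle p_s,v\rangle-C_{2,\delta}|v|^2$. This function is concave by (D2) and vanishes at $0$, so $\gamma(v)\les\gamma(\theta v)/\theta$ for $0<\theta\les1$. Letting $\theta\downarrow0$ and using \eqref{jet} with $\eps=0$ gives $\gamma\les0$. Take $v=\Delta^\eps_s$ and apply (D1) at the point $X_{s+\eps}$ to get
\begin{equation}\label{global}
w(s+\eps,X_{s+\eps})-w(s,X_s)-\langle p_s,\Delta^\eps_s\rangle\les C_{1,\delta}\Lambda\eps+C_{2,\delta}|\Delta^\eps_s|^2\qquad\text{a.e.}
\end{equation}
Thus $\rho^\eps_s\les C_{1,\delta}\Lambda+C_{2,\delta}+|q_s|+|P_s|$. The right side is square integrable, so $\|\rho^\eps\|_2\to0$ by dominated convergence. The Cauchy--Schwarz inequality and the fourth moment bound in \eqref{moments} now yield
\begin{equation}\label{rem}
\frac1\eps\,\E\int_t^\tau R^\eps_s\,ds\les\|\rho^\eps\|_2\,\Big\|1+\frac{|\Delta^\eps|^2}{\eps}\Big\|_2\les C\|\rho^\eps\|_2\longrightarrow0.
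\end{equation}

\emph{Step 2: the polynomial.} Since $(q_s,p_s,P_s)$ is $\cF_s$-measurable, It\^o's product rule on $[s,s+\eps]$ gives
\[
\begin{aligned}
Q^\eps_s={}&\int_s^{s+\eps}\Big[q_s+\big\langle p_s+P_s(X_r-X_s),b_r\big\rangle+\tr(a_rP_s)\Big]dr\\
&+\int_s^{s+\eps}\big\langle p_s+P_s(X_r-X_s),\sigma_r\,dB_r\big\rangle.
\end{aligned}
\]
Both integrands are bounded in norm by $CG_s$. For almost every $s$ we have $\E G_s<\infty$, and then the stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality. Write the first integral as $\eps\ell^\eps_s$, so that $|\ell^\eps|\les CG$. Lebesgue's differentiation theorem, applied to each path of $b_\cdot$ and $a_\cdot$, and the continuity of $X$ show that $\ell^\eps\to\ell$ a.e. By dominated convergence,
\begin{equation}\label{poly}
\frac1\eps\,\E\int_t^\tau Q^\eps_s\,ds=\E\int_t^\tau\ell^\eps_s\,ds\longrightarrow\E\int_t^\tau\ell_s\,ds.
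\end{equation}

\emph{Step 3: the left side of \eqref{split}.} The function $g(s):=\E w(s,X_s)$ is continuous on $[t,T]$, because $w\in C_p$ and $\Lambda$ has all moments. Therefore
\begin{equation}\label{average}
\frac1\eps\int_t^\tau\big(g(s+\eps)-g(s)\big)ds=\frac1\eps\int_\tau^{\tau+\eps}g(s)\,ds-\frac1\eps\int_t^{t+\eps}g(s)\,ds\longrightarrow g(\tau)-g(t).
\end{equation}
Together with \eqref{split}, \eqref{rem} and \eqref{poly}, this gives $g(\tau)-g(t)\les\E\int_t^\tau\ell_s\,ds$. Letting $\tau\uparrow T$ proves \eqref{dynkin}.
\end{proof}

\begin{remark}
Conditions (D1) and (D2) serve only to dominate $\rho^\eps$, and pointwise convergence alone would not suffice. For instance, take $n=d=1$, $t=0$, $X=B$, $w(s,z)=|z|$ and $(q_s,p_s,P_s)=(0,\sgn B_s,0)$. Every hypothesis of Lemma \ref{key} except (D2) holds, but \eqref{dynkin} would say that $\E|B_T|\les0$.
\end{remark}

\subsection{The Main Theorem}

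\begin{theorem}[{Liu, Hu, Wei \cite[Theorem 4.1]{LHW}}]\label{main}
Assume {\rm(H1)} and {\rm(H2)}. Suppose that the viscosity solution $W\in C_p([0,T]\times\R^n)$ of \eqref{HJB} satisfies {\rm(D1)} and {\rm(D2)}. Fix $(t,x)\in[0,T]\times\R^n$ and $\bar u\in\cU_{t,T}$, and let $X$ and $(Y,Z,K)$ be the corresponding solutions of \eqref{SDE} and \eqref{RBSDE}. Suppose that some $(q,p,P)\in L^2_\FF(t,T;\R\times\R^n\times\Sym^n)$ satisfies
\begin{itemize}
\item[\rm(i)] $(q_s,p_s,P_s)\in D^{1,2,+}_{t+,x}W(s,X_s)$ for a.e.\ $s\in[t,T]$, $\PP$-a.s.;
\item[\rm(ii)] $\sigma(s,X_s,\bar u_s)^\top p_s=Z_s$ for a.e.\ $s\in[t,T]$, $\PP$-a.s.;
\item[\rm(iii)] $\displaystyle I:=\E\int_t^T\big[q_s+\HH(s,X_s,Y_s,p_s,P_s,\bar u_s)\big]ds\les0$.
\end{itemize}
Then $\bar u$ is optimal for Problem {\rm(RC)}$_{t,x}$.
\end{theorem}

\begin{proof}
If $t=T$, every control has cost $\Phi(x)$, so let $t<T$. Take expectations in \eqref{RBSDE} at time $t$, then apply Lemma \ref{key} to $W$, recalling that $W(T,\cdot)=\Phi$:
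\begin{equation}\label{gap}
\begin{aligned}
\E J(t,x;\bar u)+\E K_T&=\E\Phi(X_T)+\E\int_t^Tf(s,X_s,Y_s,Z_s,\bar u_s)\,ds\\
&\les W(t,x)+\E\int_t^T\big[\ell_s+f(s,X_s,Y_s,Z_s,\bar u_s)\big]ds=W(t,x)+I.
\end{aligned}
\end{equation}
The last equality follows from (ii) and the definition of $\HH$. Since $K_T\ges0$ and $I\les0$, we obtain $\E J(t,x;\bar u)\les W(t,x)$. On the other hand, $J(t,x;\bar u)\ges V(t,x)=W(t,x)$ almost surely, by Lemma \ref{ident}. Hence $J(t,x;\bar u)=V(t,x)$ almost surely.
\end{proof}

\subsection{The Reflection Term and Feedback Controls}

Keeping the term $\E K_T$ in \eqref{gap} gives slightly more.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, with {\rm(iii)} omitted,
\[
0\les\E J(t,x;\bar u)-V(t,x)\les I-\E K_T.
\]
In particular, $\bar u$ is optimal whenever $I\les\E K_T$. If {\rm(iii)} does hold, then $I=0$ and $K\equiv0$ almost surely.
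\end{corollary}

\begin{proof}
Inequality \eqref{gap} was derived without (iii), and $J(t,x;\bar u)\ges V(t,x)=W(t,x)$ almost surely. This proves the first two claims. Under (iii) we get $0\les\E K_T\les I\les0$, and $K$ is nondecreasing with $K_t=0$.
\end{proof}

\begin{remark}
Feedback laws are covered by substitution. Let $\mathbf u:[t,T]\times\R^n\to U$ be measurable, and suppose that the closed-loop state equation has an adapted solution $X$. Let $(\mathbf q,\mathbf p,\mathbf P)$ be a measurable selection of $D^{1,2,+}_{t+,x}W$ whose values along $(s,X_s)$ are square integrable. Then $\bar u_s=\mathbf u(s,X_s)$ is admissible and (i) holds. Under (H1), (H2), (D1) and (D2), this control is therefore optimal as soon as (ii) holds and $I\les\E K_T$.
\end{remark}

\section{Example}

By Corollary \ref{cor}, conditions (i)--(iii) can certify a control only if no reflection occurs along it. The condition $I\les\E K_T$ does not have this limitation.

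\begin{example}
Let $n=d=1$, $T=2$, $U=[-1,1]$, and
\[
b(s,x,u)=u,\qquad\sigma(s,x,u)=x,\qquad f(s,x,y,z,u)=s,\qquad\Phi(x)=h(s,x)=-|x|.
\]
Then (H1) and (H2) hold, and $\inf_u\HH=\frac12x^2P-|p|+s$. The function
\[
W(s,x)=-|x|-\tfrac12\big((1-s)^+\big)^2
\]
satisfies (D1), (D2) and $W(2,\cdot)=\Phi$. We check that it is the viscosity solution of \eqref{HJB}. For $x\neq0$ it is of class $C^{1,2}$, and the two entries of the maximum are $-\frac12((1-s)^+)^2$ and $-(s-1)^+$, so the maximum is zero. At $x=0$ no smooth function touches $W$ from below. A smooth $\varphi$ touching from above has $\partial_s\varphi\ges(1-s)^+$ and $|\varphi_x|\les1$ there, so both entries are nonpositive.

Take $(t,x)=(0,0)$ and $\bar u\equiv1$. Then
\[
X_s=\int_0^s e^{B_s-B_r-(s-r)/2}\,dr>0\qquad\text{for }s>0,
\]
and substitution shows that \eqref{RBSDE} is solved by
\[
Y_s=W(s,X_s),\qquad Z_s=-X_s,\qquad K_s=\tfrac12\big((s-1)^+\big)^2.
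\]
The triple $(q_s,p_s,P_s)=((1-s)^+,-1,0)$ satisfies (i) and (ii), and
\[
I=\int_0^2\big[(1-s)^+-1+s\big]ds=\tfrac12=\E K_2.
\]
By Corollary \ref{cor}, $\bar u$ is optimal. Since $K\not\equiv0$, the same corollary shows that no triple satisfies (i)--(iii) for this control.
\end{example}

\begin{thebibliography}{99}

\bibitem{BHL} R. Buckdahn, J. Huang, J. Li, Regularity properties for general HJB equations: a backward stochastic differential equation method, \emph{SIAM J. Control Optim.} 50 (2012), 1466--1501.

\bibitem{BL} R. Buckdahn, J. Li, Stochastic differential games with reflection and related obstacle problems for Isaacs equations, \emph{Acta Math. Appl. Sin. Engl. Ser.} 27 (2011), 647--678. Numbering as in arXiv:0707.1133.

\bibitem{CL} L. Chen, Q. L\"u, Stochastic verification theorem for infinite dimensional stochastic control systems, arXiv:2209.09576.

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

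\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.

\bibitem{FR} W. H. Fleming, R. W. Rishel, \emph{Deterministic and Stochastic Optimal Control}, Springer, 1975.

\bibitem{GSZ1} F. Gozzi, A. \'Swi\k{e}ch, X. Y. Zhou, A corrected proof of the stochastic verification theorem within the framework of viscosity solutions, \emph{SIAM J. Control Optim.} 43 (2005), 2009--2019.

\bibitem{GSZ2} F. Gozzi, A. \'Swi\k{e}ch, X. Y. Zhou, Erratum: ``A corrected proof of the stochastic verification theorem within the framework of viscosity solutions'', \emph{SIAM J. Control Optim.} 48 (2010), 4177--4179.

\bibitem{LHW} L. Liu, X. Hu, Q. Wei, Stochastic verification theorems for stochastic control problems of reflected FBSDEs, arXiv:2304.03470.

\bibitem{LW} L. Liu, Q. Wei, Reflected stochastic recursive control problems with jumps: dynamic programming and stochastic verification theorems, \emph{ESAIM Control Optim. Calc. Var.} 32 (2026), article 36.

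\bibitem{SW} W. Stannat, L. Wessels, Necessary and sufficient conditions for optimal control of semilinear stochastic partial differential equations, arXiv:2112.09639.

\bibitem{WY} Z. Wu, Z. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton--Jacobi--Bellman equation, \emph{SIAM J. Control Optim.} 47 (2008), 2616--2641.

\bibitem{YZ} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{ZYL} X. Y. Zhou, J. Yong, X. Li, Stochastic verification theorems within the framework of viscosity solutions, \emph{SIAM J. Control Optim.} 35 (1997), 243--253.

\end{thebibliography}

\end{document}
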